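# The Number of Simulations Needed for Migrant Resettlement by GSEMO-type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migrant resettlement assigns migrants to localities so as to maximize expected employment. Liu, Gu, Qian, Mu and Tang proved that two evolutionary algorithms for this problem, MR-GSEMO and MR-GSEMO-SR, approach the approximation ratio $1/(2+\frac1p+\frac{2\epsilon r}{1-\epsilon})$. Here $p\ge1$ is fixed, $r$ is the largest size of a feasible assignment, and $\epsilon$ is the relative error of an evaluation. In practice this error comes from averaging $s$ simulations of a labor market. We study how large $s$ must be when every evaluation uses independent simulations.

First, on *every* instance of the interview or coordination model with localities of bounded size and matching probabilities bounded away from 1, both algorithms dispatch only $O(s\log^3T)$ migrants in $T$ iterations, with high probability. Second, we allow arbitrary additional black-box variation operators that do not see the estimates of discarded offspring. For a sufficiently large polynomial time budget, a sufficiently small employment rate $\lambda\approx\mathrm{OPT}/r$, $n\ge r^{12}$ migrant-locality pairs and $s\ge\lambda^{-2}\ln n$, every such algorithm has worst-case ratio $\Theta(\min\{1,s\lambda/(r\ln n)\})$. Thus, at a fixed small employment rate, $\Theta(r\log n)$ simulations per evaluation are necessary and sufficient for a constant ratio. Finally, if all evaluations share their simulations, $O(\log n)$ suffice at a fixed employment rate, both in the coordination model and on bounded interview instances.

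## 1 Introduction

Whether a migrant finds work depends strongly on where she is settled. Bansak et al. [4] therefore proposed to choose placements that maximize predicted employment. Gölz and Procaccia [14] added competition for jobs, through models that include the interview and coordination models. In these models, expected employment is a monotone submodular function and the feasible assignments form the intersection of two matroids. The objective is estimated by simulation, so they analyzed the greedy algorithm under a relative evaluation error $\epsilon$.

Liu et al. [19] introduced the framework MR-EMO, which adds the number of dispatched migrants as a second objective and runs a multi-objective evolutionary algorithm. They analyzed it with GSEMO, and with a variant GSEMO-SR that has two problem-specific operators. For $k$ matroids, both algorithms approach the ratio $1/(k+\frac1p+\frac{2\epsilon r}{1-\epsilon})$, which improves on the greedy guarantee. Their experiments average 1,000 simulations per evaluation, and they suggest designing further algorithms within the framework.

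For exact evaluations and large $k$, other algorithms have since reduced the term $k$ to $k/2+o(k)$ [13, 23]. Resettlement has $k=2$, and the term that grows with the problem is $\epsilon r$. This term is derived by assuming that all errors conspire against the algorithm. One might therefore expect unbiased, independent simulation errors to be much less harmful, or better operators to overcome them. In this paper, we show that both expectations fail. Let $s$ be the number of simulations per evaluation, and $n$ the number of migrant-locality pairs.

1. **A limit on every bounded instance (Theorem 1).** Suppose that localities have bounded size and matching probabilities are bounded away from 1. With independent simulations, MR-GSEMO and MR-GSEMO-SR dispatch only $O(s\log^3T)$ migrants in $T$ iterations, with high probability. For fixed $s$, their polynomial-time ratio tends to zero even on instances that the greedy algorithm solves optimally.

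2. **A tight bound for arbitrary operators (Theorems 2 and 3).** Consider GSEMO with any additional black-box operators that do not see the estimates of discarded offspring. Run it for $n^c$ iterations, where $c\ge9$ is fixed. For an employment rate $\lambda\le\lambda_0(c)$, $n\ge r^{12}$ and $s\ge\lambda^{-2}\ln n$ independent simulations, its worst-case ratio is
$$\Theta\Big(\min\Big\{1,\frac{s\lambda}{r\ln n}\Big\}\Big).$$
The hard instances have additive objectives.

3. **A remedy (Theorem 4).** Suppose that all evaluations share the same simulations and the employment rate is constant. Then $s=O(\log n)$ gives a ratio arbitrarily close to $1/2$, in the coordination model and on bounded interview instances.

The closest work on submodular optimization concerns other kinds of noise. Horel and Singer [16] proved query lower bounds for adversarial errors, and noted sample sizes that suffice for the greedy algorithm. Qian et al. [22] gave guarantees for Pareto optimization under bounded errors. Hassidim and Singer [15] showed that persistent i.i.d. noise defeats the greedy algorithm but can be overcome by smoothing.

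In evolutionary computation, sufficient sample sizes are usually obtained by a union bound [1], and Theorem 3 follows this route. Failures under noise have been proved on artificial problems, for example for sampling [21] and for GSEMO with re-evaluation [8]. Under bit-flip noise, keeping the first estimate of a solution can be more robust than re-evaluating it [2, 9]. Our lower bounds exploit the opposite effect: an elitist algorithm keeps overestimated solutions. Arnold and Beyer [3] studied this effect for the (1+1) evolution strategy. We are not aware of an earlier lower bound on the number of simulations that Pareto optimization needs in these models.

Sections 2 and 3 describe the problem and the algorithms. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 Migrant Resettlement

Let $V$ be the set of migrants and $L$ the set of localities, and let $n=|V||L|\ge2$. Each locality has a capacity and a set of jobs. A solution $X\subseteq V\times L$ is *feasible* if it uses each migrant at most once and respects all capacities. Let $r$ be the largest size of a feasible solution.

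A *simulation* of $X$ tosses an independent coin for each pair $(v,l)\in X$ and each job at $l$. The coin tells whether $v$ is compatible with the job. The two models of [14, 19] can then be stated as follows.

**Interview Model.** The coin succeeds with probability $p_{v,l}$ if the job belongs to the profession of $v$, and fails otherwise. Migrants arrive in uniformly random order. Each takes the first vacant compatible job at her locality, in a fixed order of the jobs, if there is one.

**Coordination Model.** The coin succeeds with probability $p_{v,\pi}$, where $\pi$ is the profession of the job. Each locality employs a maximum matching of compatible migrants and jobs.

Let $Z(X)$ be the number of employed migrants. The objective $f(X)=\mathbb E[Z(X)]$ is monotone and submodular in both models [14]. We write $\mathrm{OPT}>0$ for its maximum over feasible solutions, and call $\mathrm{OPT}/r$ the *employment rate*.

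**Definition 1 (Bounded Instance).** Let $q<1$. An instance is *$(J,q)$-bounded* if every locality has capacity at most $J$ and at most $J$ jobs, and every coin succeeds with probability at most $q$.

An evaluation of $X$ adds up $Z(X)$ over $s$ simulations. We call this sum the *score* $Y$, and $\hat f(X)=Y/s$ the *estimate*. Thus $Y$ is an integer between $0$ and $s|X|$.

Except in Section 4.4, **every evaluation uses new, independent simulations**. Liu et al. do not state whether their implementation reuses simulations. Gölz and Procaccia reuse estimates locality by locality, and our lower bounds do not apply to that scheme.

## 3 MR-EMO Framework

MR-EMO maximizes the estimate and minimizes the size of a solution. One solution *weakly dominates* another if its estimate is no smaller and its size is no larger. It *dominates* the other if, in addition, one of these inequalities is strict. *Bit-wise mutation* flips the membership of each pair independently with probability $1/n$.

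We consider the following class of algorithms, which is in the spirit of the elitist black-box models of Doerr and Lengler [10]. Throughout, $p_m\in(0,1]$ is a constant.

**Definition 2 (GSEMO-type Algorithm).** The population starts as $P=\{\emptyset\}$. Each iteration has two steps.

1. With probability $p_m$, the offspring is obtained by bit-wise mutation of a uniformly random member of $P$, optionally followed by a repair that leaves feasible solutions unchanged. Otherwise, it is obtained by an arbitrary randomized rule.
2. An infeasible offspring is discarded. A feasible offspring is evaluated, and is discarded if a member of $P$ dominates it. Otherwise, it enters $P$ with its estimate, and the members that it weakly dominates are deleted.

The rule and the repair may use the jobs, the capacities and the whole history of the run, except for the estimates of discarded offspring. They do not see the matching probabilities. The output is the member of $P$ with the largest estimate.

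MR-GSEMO is the case $p_m=1$ without repair. In MR-GSEMO-SR, the rule swaps two rows or two columns of the assignment matrix of a member, and the repair deletes pairs. The definition also admits any crossover, and operators with unlimited memory and computing power.

Let $F(j)$ be the largest score of a member of $P$ with at most $j$ pairs. We use three immediate properties of the update.

- Each $F(j)$ is non-decreasing over time, and $|P|\le r+1$.
- The largest member of $P$ has the highest score. Hence the largest size in $P$ can grow only when an offspring has a strictly higher score than all earlier ones.
- A given feasible solution at Hamming distance $i\ge1$ from a member of $P$ is generated with probability at least $p_m/(e(r+1)n^i)$ in each iteration.

## 4 Theoretical Analysis

### 4.1 A Limit on Every Bounded Instance

We first show that the number of simulations limits the number of migrants that can be dispatched at all. The *growth* of an offspring is its size minus the largest size in the current population.

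**Theorem 1.** *For all $J$ and $q<1$ there is a constant $C$ with the following property. Run a GSEMO-type algorithm for $T\ge2$ iterations on a $(J,q)$-bounded instance of either model, with any $s\ge1$. For each $d\ge1$, with probability at least $1-5/T$, either some offspring has growth greater than $d$, or all solutions that ever enter the population have size at most $Csd^2\ln T$.*

*In particular, MR-GSEMO and MR-GSEMO-SR dispatch $O(s\ln^3T)$ migrants with probability at least $1-6/T$.*

The idea is that the largest size grows only when the best score is beaten. A new record usually overshoots the old one by an amount that grows with the noise, so there are few records. We use three lemmas. The first is a standard consequence of the self-bounding inequality.

**Lemma 1.** *In either model, let $Y$ be the score of a feasible solution $X$, and let $\mu=sf(X)$. Then $\Pr[Y\ge y]$ for $y\ge\mu$, and $\Pr[Y\le y]$ for $0\le y\le\mu$, are at most $\exp(-(\sqrt y-\sqrt\mu)^2)$. Consequently, for $\beta>0$,*
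$$\Pr\Big[\big|\hat f(X)^{1/2}-f(X)^{1/2}\big|\ge\beta\Big]\le2e^{-s\beta^2}.$$

The second lemma says that a binomial tail changes slowly under a shift. This property also underlies the use of binomial noise in differential privacy [12].

**Lemma 2.** *Let $\tau\ge1$, $\nu\ge1296\tau$ and $B\sim\mathrm{Bin}(\nu,1/2)$. For all integers $m$ and $0\le h\le\sqrt{\nu\tau}$,*
$$\Pr[B\ge m]\le e^{36h\sqrt{\tau/\nu}}\,\Pr[B\ge m+h]+e^{-2\tau}.$$

The third lemma transfers this property to scores. Its proof uses the classical device of extracting a Bernoulli part [20].

**Lemma 3.** *Let $Y$ be the score of a feasible solution of a $(J,q)$-bounded instance. For $\tau\ge1$, put*
$$\kappa=\frac{(1-q)^{J^2}}{J},\qquad \gamma=\frac1{36}\sqrt{\frac{\kappa}{2\tau}},\qquad m_0=\Big\lceil\frac{2592\tau}{\kappa}\Big\rceil .$$
*Then every integer $m\ge m_0$ satisfies*
$$\Pr[Y>m]\le e\cdot\Pr[Y>m+\gamma\sqrt m]+2e^{-\tau}.$$

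**Proof of Lemma 1.** We use the following theorem of Boucheron, Lugosi and Massart [6]. Let $Z\ge0$ be a function of independent variables, and let $Z_v$ be a function of all of them except the $v$-th. If $0\le Z-Z_v\le1$ for all $v$ and $\sum_v(Z-Z_v)\le Z$, then $\mathbb E[e^{\theta Z}]\le\exp((e^\theta-1)\mathbb E[Z])$ for all real $\theta$.

Let the $v$-th variable consist of the coins of migrant $v$ and a uniform arrival time. Let $Z_v$ be the employment after deleting $v$.

In the coordination model, $Z-Z_v\in\{0,1\}$, and the difference is zero if $v$ lies outside a fixed maximum matching.

In the interview model, deleting an unemployed migrant changes nothing. Deleting an employed migrant creates one extra vacancy. Each later migrant either acts identically in the two runs or takes the extra vacancy. In the latter case, the job that she took in the original run, if any, becomes the extra vacancy. Hence $Z-Z_v\in\{0,1\}$ here too.

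In both models, at most $Z$ of the differences are nonzero, so the theorem applies and gives $\mathbb E[e^{\theta Y}]\le\exp(\mu(e^\theta-1))$. For $y,\mu>0$, apply Markov's inequality with $e^\theta=\sqrt{y/\mu}$. Since $\theta\ge1-e^{-\theta}$, the resulting exponent satisfies
$$\mu(e^\theta-1)-\theta y\le-(\sqrt y-\sqrt\mu)^2 .$$
The case $y=0$ follows by taking a limit, and the case $\mu=0$ is trivial. $\square$

**Proof of Lemma 2.** Let $D=2\sqrt{\nu\tau}$, so that $D\le\nu/18$. If $m>\nu/2+D/2$, Hoeffding's inequality gives $\Pr[B\ge m]\le e^{-2\tau}$. We may thus assume that $m+h\le\nu/2+D$.

Put $\rho=8D/\nu$. For integers $0\le x\le\nu/2+2D-1$,
$$\frac{\Pr[B=x+1]}{\Pr[B=x]}=\frac{\nu-x}{x+1}\ge\frac{\nu/2-2D}{\nu/2+2D}\ge1-\rho .$$
For an integer $y\le\nu/2+D$, summing over $y,\dots,y+\lfloor D\rfloor$ gives
$$\Pr[B\ge y]\ge\Pr[B=y]\,\frac{1-e^{-\rho D}}{\rho}\ge\frac{\nu}{9D}\Pr[B=y],$$
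where we used $\rho D=32\tau$. As $9D/\nu\le1/2$, it follows that
$$\Pr[B\ge y+1]\ge(1-9D/\nu)\Pr[B\ge y]\ge e^{-18D/\nu}\Pr[B\ge y].$$
Applying this for $y=m,\dots,m+h-1$ proves the lemma. $\square$

**Proof of Lemma 3.** Let $\mu=\mathbb E[Y]$. If $\mu\le m/2$, Lemma 1 gives $\Pr[Y>m]\le e^{-m/12}\le e^{-\tau}$. Assume from now on that $\mu>m/2$.

Let $Z_l$ be the employment at locality $l$ in one simulation. These variables are independent across localities, and each involves at most $J^2$ coins. If no coin succeeds, then $Z_l=0$. If exactly one succeeds, then $Z_l=1$. Moreover, $\mathbb E[Z_l]$ is at most $J$, and at most the sum of the success probabilities. Therefore
$$\Pr[Z_l=0]\ge\kappa\,\mathbb E[Z_l]\qquad\text{and}\qquad\Pr[Z_l=1]\ge\kappa\,\mathbb E[Z_l].$$
We can thus generate $Z_l$ as follows. With probability $2\kappa\mathbb E[Z_l]$ it is *marked* and equals a fair bit. Otherwise it is drawn from the remaining distribution.

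Do this independently for all localities in all $s$ simulations. The number $\nu$ of marks has mean $2\kappa\mu>\kappa m$. By the Chernoff bound, $\nu\ge\kappa m/2\ge1296\tau$ except with probability at most $e^{-\kappa m/8}\le e^{-\tau}$.

Condition on such a set of marks and on all unmarked values. Then $Y$ is a constant plus a $\mathrm{Bin}(\nu,1/2)$ variable. Apply Lemma 2 with $h=\lfloor\gamma\sqrt m\rfloor\le\sqrt{\nu/\tau}/36$. It gives, conditionally,
$$\Pr[Y\ge m+1]\le e\Pr[Y\ge m+1+h]+e^{-2\tau}.$$
Since $1+h>\gamma\sqrt m$, averaging over the conditioning completes the proof. $\square$

We can now count the records.

**Proof of Theorem 1.** Let $\tau=2\ln T$, and take $\gamma$ and $m_0$ from Lemma 3. Let $M^*=As^2d^2\tau$, where the constant $A\ge1$ is chosen below. In each iteration, let $M$ be the highest score seen before it. Call the iteration a *record* if its offspring has score $Y>M$, and a *jump* if $Y>M+\gamma\sqrt M$. We bound the number $R$ of records that start from $M<M^*$.

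Scores are integers, so at most $m_0$ records start from $M<m_0$. A jump from $M\ge m_0$ increases $\sqrt M$ by at least $\gamma/3$. Hence at most $U=\lceil3\sqrt{M^*}/\gamma\rceil$ jumps start from $M\in[m_0,M^*)$.

Consider an iteration with $M$ in this interval, and condition on the past and on the offspring. Call the iteration *unlikely* if its probability of being a record is less than $4e^{-\tau}$. With probability at least $1-4/T$, no unlikely iteration is a record.

In any other such iteration, Lemma 3 shows that a record is a jump with conditional probability at least $1/(2e)>1/6$. If $12U$ of these records occur, at most $U$ of them are jumps. This has probability at most
$$\Pr[\mathrm{Bin}(12U,1/6)\le U]\le e^{-U/4}\le1/T,$$
because $U\ge100\tau$. Thus, with probability at least $1-5/T$,
$$R\le m_0+12U\le C_1\sqrt A\,sd\tau,$$
where $C_1$ depends only on $\kappa$.

Suppose that this bound holds and that every offspring has growth at most $d$. Up to and including the first iteration with a score of at least $M^*$, all members have size at most $dR$. Their scores are therefore at most
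$$sdR\le C_1\sqrt A\,s^2d^2\tau .$$
For $A>C_1^2$, this is less than $M^*$. So the score $M^*$ is never reached, and all members have size at most $dR=O(sd^2\ln T)$.

Finally, swapping rows or columns preserves the size, and the repair of GSEMO-SR only deletes pairs. Bit-wise mutation flips more than $d$ bits with probability at most $1/(d+1)!\le2^{-d}$. Taking $d=\lceil2\log_2T\rceil$ gives the second claim. $\square$

**Remark 1.** Since $f(X)\le|X|$, the two algorithms need $\exp(\Omega((\mathrm{OPT}/s)^{1/3}))$ iterations to reach a constant ratio on bounded instances as $\mathrm{OPT}/s\to\infty$. For example, take $r$ migrants and $r$ localities, each with capacity one and one job, and let all probabilities be $1/2$. Every maximal feasible solution is optimal, so the greedy algorithm of [14] is optimal even for $s=1$. In polynomial time, MR-GSEMO and MR-GSEMO-SR achieve only the ratio $O(s\ln^3r/r)$.

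### 4.2 A Lower Bound for Arbitrary Operators

Theorem 1 does not restrict operators that add many pairs at once. We next show that no choice of operators helps in the worst case. The bound is also sharper in its logarithmic factors.

**Theorem 2.** *For every integer $c\ge1$ there are constants $K,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, let $n\ge r^{12}$ be a multiple of $r^2$, and let $s\ge\lambda^{-2}\ln n$. For either model and every GSEMO-type algorithm, there is an instance with parameters $n$ and $r$, an additive objective and $\lambda r\le\mathrm{OPT}\le2\lambda r$ on which the following holds. With probability $1-O(1/r)$, every solution that enters the population in the first $n^c$ iterations satisfies*
$$f(X)\le\frac{Ks\lambda^2}{\ln n}.$$

In the construction, a few migrants are employable everywhere, and each of the others has one hidden suitable locality. Mutation places the first group quickly. After that, an offspring with a hidden pair is competitive only if it includes this whole group, whose noise masks the pair. We charge the chance of accepting a hidden pair to the chance of improving the population by luck, which can happen only a limited number of times. Limiting what can be learned through the number of improvements is also the idea of the Ladder mechanism [5].

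**Proof of Theorem 2.** Put
$$b=c+1,\qquad K=4\cdot10^6\,b^3,\qquad\lambda_0=\frac1{8\sqrt{Kb}}.$$
There are $r$ migrants and $n/r$ localities, each with capacity one and one job. In the interview model we use a single profession, and in the coordination model each job has its own profession. In both cases, each pair can be given an arbitrary success probability, and $Z(X)$ is a sum of independent bits, one for each pair.

If $Ks\lambda^2/\ln n\ge\lambda r$, give every pair probability $\lambda$, and the claim is trivial. Otherwise $s\lambda<r\ln n$. Together with $s\lambda^2\ge\ln n$, this implies $s<r^2\ln n$. Let
$$a=\lceil Ks\lambda^2/\ln n\rceil,\qquad\text{so that}\qquad a\le2Ks\lambda^2/\ln n<2\lambda r .$$

*The instance.* Split the localities into $r$ equal blocks, one for each migrant. The first $a$ migrants are *versatile* and have probability $1/2$ at every locality. Each other migrant has probability $\lambda$ at one locality, chosen uniformly and independently from her block, and probability $0$ elsewhere. Call these pairs *hidden*. Then
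$$\mathrm{OPT}=a/2+(r-a)\lambda\in[\lambda r,2\lambda r].$$
A feasible solution without hidden pairs has value at most $a/2\le Ks\lambda^2/\ln n$. For any fixed feasible $X$,
$$\Pr[X\text{ contains at least }t\text{ hidden pairs}]\le(r^3/n)^t.\tag{1}$$

*The reference run.* Run the algorithm on the instance in which the hidden pairs also have probability $0$. This run is independent of the choice of hidden pairs. From now on, $F$ and all offspring refer to this run.

Consider a feasible offspring $X$ with $i$ versatile migrants and $t$ hidden pairs. Its reference score is $B\sim\mathrm{Bin}(si,1/2)$. Its score on the real instance can be generated as $B+H$, where $H\sim\mathrm{Bin}(st,\lambda)$ uses independent coins. Say that $X$ raises an *alarm* if
$$t\ge1\quad\text{and}\quad B+H\ge F(|X|).$$

If $t=0$, the two scores agree. If $t\ge1$ and there is no alarm, then $X$ is discarded under either score, and the operators do not see that score. The real run can therefore be coupled to agree with the reference run until the first alarm, and no hidden pair enters its population before then. It suffices to show that an alarm occurs with probability $O(1/r)$. Averaging then gives a fixed choice of hidden pairs.

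*Rare events.* By Hoeffding's inequality, each evaluation satisfies
$$|B-si/2|\le s/8\tag{2}$$
except with probability at most $2e^{-s/(32a)}\le2n^{-1/(64K\lambda^2)}\le2n^{-b}$.

Let $h=\lfloor12bs\lambda\rfloor$, and note that $h\le s/8$. By Eq. (1), we have $t\ge2b$ with probability at most $n^{-b}$. If $t<2b$, then $12bs\lambda\ge6\,\mathbb E[H]$, so the Chernoff bound gives $\Pr[H>h]\le2^{-12bs\lambda}\le n^{-b}$. Hence, with probability at least $1-4/n$, Eq. (2) and $H\le h$ hold in all $n^c$ iterations.

*Phase 1: the first $r^4$ iterations.* By Eq. (1), a feasible offspring with a hidden pair occurs in this phase with probability at most $r^7/n$. We claim that, except with probability $O(1/r)$, the phase ends with
$$F(j)\ge s(j/2-1/8)\qquad\text{for all }0\le j\le a.\tag{3}$$

Suppose that Eq. (3) holds for all $j\le i$, where $i<a$, and that Eq. (2) has not been violated. The member attaining $F(i)$ then consists of exactly $i$ pairs, all with versatile migrants. With probability at least
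$$\frac{|L|}2\cdot\frac{p_m}{e(r+1)n}=\frac{p_m}{2er(r+1)},$$
the next offspring extends this member by one versatile migrant at an empty locality. This either violates Eq. (2) or establishes Eq. (3) for $j=i+1$. The expected time until Eq. (3) holds or Eq. (2) is violated is therefore $O(r^3)$. Markov's inequality proves the claim.

*Phase 2: the remaining iterations.* Outside the exceptional events above, an offspring with $t\ge1$ and $i<a$ raises no alarm. Indeed, it has $|X|\ge i+1$, and
$$B+H\le s(i/2+1/4)<F(i+1)\le F(|X|).$$
It remains to bound, without conditioning on those events, the probability that some feasible offspring has
$$i=a,\qquad t\ge1,\qquad B\ge F(|X|)-h.\tag{4}$$

Condition on the past of the reference run and on an offspring with $i=a$. Apply Lemma 2 with $\nu=sa$, $\tau=b\ln n$ and the shift $h+1\le13bs\lambda$. Its hypotheses hold because
$$\nu\ge\lambda^{-2}\ln n\ge1296\tau\qquad\text{and}\qquad\sqrt{\nu\tau}\ge\sqrt{Kb}\,s\lambda\ge h+1 .$$
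Also, $36(h+1)\sqrt{\tau/\nu}\le468\,b^{3/2}K^{-1/2}\ln n\le\frac14\ln n$. We obtain
$$\Pr[B\ge F(|X|)-h]\le n^{1/4}\Pr[B\ge F(|X|)+1]+n^{-2b}.$$

Each occurrence of $B\ge F(|X|)+1$ increases the integer $\sum_{j=1}^rF(j)$, which never exceeds $sr^2$. So the expected number of offspring with $i=a$ and $B\ge F(|X|)-h$ is at most $n^{1/4}sr^2+1$.

These offspring are determined by the reference run, and are thus independent of the hidden pairs. By Eq. (1), the event in Eq. (4) has probability at most
$$\frac{r^3}{n}\big(n^{1/4}sr^2+1\big)=O\big(r^7n^{-3/4}\ln n\big)=O(1/r).$$
This completes the proof. $\square$

### 4.3 A Matching Approximation Guarantee

We now show that Theorem 2 is tight up to a constant factor for every GSEMO-type algorithm. For an integer $p\ge1$, write $\alpha=2+1/p$.

**Theorem 3.** *Fix integers $p\ge1$ and $c\ge6p+3$, and $\delta\in(0,1)$. Let $C=7200(c+1)/\delta^2$. Consider any instance of either model, let $\lambda=\mathrm{OPT}/r$, and suppose that $s\ge C\lambda^{-1}\ln n$. After $n^c$ iterations, with probability $1-O(1/n)$, any GSEMO-type algorithm outputs a solution $X$ with*
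$$f(X)\ge\min\Big\{\frac{(1-\delta)\mathrm{OPT}}{\alpha},\ \frac{s\lambda^2}{C\ln n}\Big\}.$$

The proof follows the local search argument of [19], but bounds the error at the value of the current solution. It uses the following form of the inequality of Lee, Sviridenko and Vondrák [18].

**Lemma 4.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $g^*$ be its maximum over feasible solutions. Every feasible $X$ has a feasible $X'$ within Hamming distance $6p$ such that*
$$g(X')-g(X)\ge(g^*-\alpha g(X))/r .$$

**Proof of Lemma 4.** Lemma 1 of [19], with $k=2$ and $\epsilon=0$, states the following for every $\eta>0$. If no feasible solution obtained from $X$ by at most $4p$ deletions and $2p$ additions has value above $(1+\eta)g(X)$, then $(\alpha+\eta r)g(X)\ge g^*$.

If $g(X)>0$, let $\eta$ decrease to the best relative gain of such a move, where the empty move is allowed. If $X=\emptyset$, use the best single pair of an optimal solution. If $X\ne\emptyset$ and $g(X)=0$, add a positive constant to $g$ on all nonempty sets, apply the first case, and let the constant tend to zero. $\square$

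**Proof of Theorem 3.** Let
$$W=\min\Big\{\frac{(1-\delta/2)\mathrm{OPT}}\alpha,\ \frac{2s\lambda^2}{C\ln n}\Big\},\qquad\beta=\frac{\delta\lambda}{60\sqrt W}.$$
Then $W\ge\lambda/6$, and so $\beta\le\delta\sqrt W/10$. Also, $s\beta^2\ge(c+1)\ln n$. Call an evaluation *accurate* if $|\hat f(X)^{1/2}-f(X)^{1/2}|\le\beta$. By Lemma 1, all $n^c$ evaluations are accurate with probability at least $1-2/n$.

Let $X$ be the member with the largest estimate. Suppose that all evaluations so far are accurate and that $\hat f(X)^{1/2}<\sqrt W-\beta$. Then $f(X)<W$, and Lemma 4 gives a solution $X'$ with
$$f(X')-f(X)\ge\delta\lambda/2\ge6\beta\sqrt W+9\beta^2 .$$
Hence $f(X')^{1/2}\ge f(X)^{1/2}+3\beta$. The algorithm generates $X'$ with probability $\Omega(n^{-6p-1})$ in the next iteration. If its evaluation is accurate, the square root of the largest estimate increases by at least $\beta$.

At most $\sqrt W/\beta\le60r/\delta$ such increases are needed. So the expected time until an evaluation is inaccurate or $\hat f(X)^{1/2}\ge\sqrt W-\beta$ is $O(n^{6p+2})$. By Markov's inequality, with probability $1-O(1/n)$ the output satisfies
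$$f(X)\ge(\sqrt W-2\beta)^2\ge(1-\delta/2)W,$$
which implies the claim. $\square$

Taking $p=1$ and $\delta=1/2$, and combining Theorem 3 with Theorem 2, gives the following.

**Corollary 1.** *Fix $c\ge9$, and let $\lambda,n,r,s$ be as in Theorem 2, with $r\to\infty$. Consider the instances of either model with these parameters and employment rate in $[\lambda,2\lambda]$. On these instances, the best ratio that a given GSEMO-type algorithm guarantees with high probability after $n^c$ iterations is*
$$\Theta\Big(\min\Big\{1,\frac{s\lambda}{r\ln n}\Big\}\Big).$$
*In particular, this ratio is bounded below by a positive constant if and only if $s=\Omega(r\ln n/\lambda)$.*

**Remark 2.** By Lemma 1, polynomially many evaluations of solutions of value $\Theta(\mathrm{OPT})$ have relative error $O(\epsilon_0)$ with high probability, where $\epsilon_0=\sqrt{\ln n/(s\,\mathrm{OPT})}$. The ratio in Corollary 1 equals $\Theta(1/(1+(\epsilon_0r)^2))$. Thus the requirement in [19] that the error be $O(1/r)$ for a constant ratio cannot be relaxed, even for real sampling noise and with arbitrary additional operators. The quadratic decay does not contradict [19], whose $\epsilon$ must also bound the larger relative errors of low-valued solutions.

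**Remark 3.** Theorems 1 and 2 also hold if the first estimate of each complete solution is cached, so that $\hat f$ is a fixed set function as in [19]. A repeated solution is never a record. Since $F$ is non-decreasing, it also cannot raise the first alarm. The proofs are otherwise unchanged.

### 4.4 Shared Simulations

Changing the operators does not reduce the required number of simulations, but changing the evaluation does. Draw $s$ independent tables of coins and arrival orders once, and use them to evaluate every solution. This is the standard sample average approximation [17].

**Theorem 4.** *Fix $p\ge1$ and $\delta\in(0,1)$, and let $\lambda=\mathrm{OPT}/r$. Suppose that all evaluations share $s$ simulations, and that one of the following holds.*

*(a) The instance belongs to the coordination model, and $s\ge128\ln(n+1)/(\delta^2\lambda)$.*

*(b) The instance is $(J,q)$-bounded, in either model, and $s\ge C\lambda^{-2}\ln n$ for a suitable constant $C=C(J,p,\delta)$.*

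*Then, after $n^{6p+3}$ iterations, any GSEMO-type algorithm outputs a solution with $f(X)\ge(1-\delta)\mathrm{OPT}/\alpha$ with probability $1-O(1/n)$.*

**Proof.** (a) For a fixed table, $Z$ is the rank function of a direct sum of transversal matroids. Hence $\hat f$ is monotone and submodular. Let $\beta=\delta\sqrt{\mathrm{OPT}}/8$, so that $s\beta^2\ge2r\ln(n+1)$. There are at most $(n+1)^r$ feasible solutions. By Lemma 1, with probability at least $1-2/n$ they all satisfy $|\hat f(X)^{1/2}-f(X)^{1/2}|\le\beta$.

Let $g^*$ be the maximum of $\hat f$ over feasible solutions. While the largest estimate is below $(1-\delta/8)^2g^*/\alpha$, Lemma 4 provides a mutation that raises it by at least $\delta g^*/(8r)$. This level is therefore reached in $O(n^{6p+2})$ expected iterations. From then on, the best member satisfies
$$\sqrt{f(X)}\ge(1-\delta/8)^2\sqrt{\mathrm{OPT}/\alpha}-\beta\ge(1-\delta/2)\sqrt{\mathrm{OPT}/\alpha}.$$
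Markov's inequality gives the claim.

(b) Let $\xi=\delta\lambda/(48p)$. There are at most $(n+1)^J$ ways to choose a locality and a nonempty set of at most $J$ migrants for it. By Hoeffding's inequality, with probability $1-O(1/n)$ the expected employment of every such choice is estimated within $\xi$. Then $|\hat f-f|\le r\xi$ on feasible solutions. Moreover, the gain of a move that changes at most $6p$ pairs is estimated within $12p\xi=\delta\lambda/4$.

While the best member has $f(X)\le(1-\delta/2)\mathrm{OPT}/\alpha$, Lemma 4 provides a mutation with true gain at least $\delta\lambda/2$, and hence estimated gain at least $\delta\lambda/4$. So this level is exceeded within $O(n^{6p+2})$ expected iterations. Any later best member has a true value smaller by at most $2r\xi\le\delta\,\mathrm{OPT}/(2\alpha)$. Markov's inequality again gives the claim. $\square$

## 5 Conclusion

We have shown that the error term in the guarantee of MR-EMO reflects a real limitation of GSEMO-type algorithms under independent simulations. On every bounded instance, MR-GSEMO and MR-GSEMO-SR dispatch only $O(s\log^3T)$ migrants with high probability. In the worst case, with many localities and a fixed small employment rate, a constant ratio in polynomial time requires $\Theta(r\log n)$ simulations per evaluation, whatever operators are added. Sharing the simulations reduces this to $O(\log n)$ in the coordination model and on bounded interview instances.

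These results are asymptotic and their constants are large. They do not conflict with the experiments of [19], where $s=1000$ and $r\le200$. They also do not cover NSGA-II, MOEA/D, or algorithms that replace stored estimates by re-evaluation. Besides these algorithms, it would be interesting to determine the exact logarithmic factor in Theorem 1, and the number of shared simulations needed for interview instances with large localities.
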